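# Robust utility maximization in markets with or without transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that worst-case expected utility attains its maximum in continuous time when uncertainty is described by a family of càdlàg price processes on one filtered probability space. Some or all of the finitely many assets may be free of transaction costs. Each model satisfies a no-arbitrage condition and a finiteness condition, and one model has a strictly consistent price system for the assets that carry costs. Frictionless assets require in addition a countability condition, which is automatic on separable probability spaces and cannot be dropped in general. The utility function is defined on the positive axis or on the real line; in the latter case it need not be bounded above or satisfy a $\Delta_2$ condition. For Inada utilities on the positive axis, locally bounded prices and a stronger no-arbitrage condition, we also obtain a dual formula.

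## 1 Introduction

We study an investor who must choose one trading strategy for a whole family of possible price processes, and who evaluates it by its worst expected utility.

Uncertainty is often described by a set of priors on a canonical space; see [18] for discrete time and [12, 2] for continuous time. Chau and Rásonyi [8, 6] use a different framework, which we follow. They fix the stochastic basis and let the price process depend on a parameter $\theta$ in an arbitrary set. For one continuous asset with proportional transaction costs, they prove that an optimizer exists. Their utility is defined either on $\mathbb R_+$, or on $\mathbb R$, where it is bounded above and has a conjugate of class $\Delta_2$. Czichowsky and Huwyler [9] extend the first case to càdlàg prices. Chau, Fukasawa and Rásonyi [7] prove a superhedging theorem for continuous prices.

These works obtain compactness from transaction costs, which bound the total variation of strategies. Without costs, the general existence results in this framework that we know of are in discrete time [19]. The frictionless continuous-time case is left open in both [8] and [7], and the question of duality is raised in [6].

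Our results are as follows.

* Theorems 4.2 and 5.3 give optimizers with $d$ frictionless assets and $m$ assets with bid–ask spreads. The theorems of [8, 9] correspond to $d=0$, $m=1$. The only hypothesis linking different models is Assumption 2.2. It is void for $d=0$, and it follows from our no-arbitrage hypothesis whenever $L^2(P)$ is separable.
* On the real line, boundedness from above and the $\Delta_2$ condition are removed. We need only consistent price systems whose generalized entropy is finite at every scale. For the utilities of [8] this is the entropy condition used there.
* Theorem 6.3 gives a dual formula on $\mathbb R_+$, under the additional Assumption 6.1.
* Without Assumption 2.2, an optimizer may fail to exist (Section 7).

The main difficulty is to find a single limiting strategy. Compactness theorems for wealth processes, such as [11, Chapter 15] and [10], give a limit in each model separately. We show instead that convex combinations of the *integrands* converge pointwise, once redundant positions are removed. We then show that in every model the integral of the limit dominates the limit of the integrals. The first step adapts the truncation idea of Boccardo and Murat [4] for gradients of solutions to elliptic equations. Almost everywhere convergence of integrands for one Brownian motion also appears in [13].

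Section 2 describes the market and Section 3 contains the compactness results. Sections 4 and 5 treat the two classes of utilities, Section 6 duality, and Section 7 the counterexample.

## 2 The market model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\mathcal F=\mathcal F_T$ and $\mathcal F_0$ trivial. Stopping times take values in $[0,T]$. A localizing sequence is an increasing sequence of stopping times with $P(\tau_k=T)\to1$.

Scalar products are written by juxtaposition, and $K\cdot Y$ is the stochastic integral, null at $0$. A predictable $K$ belongs to $L(Y)$ if $(K1_{\{|K|\le k\}})\cdot Y$ is Cauchy for $\|M\|=\sup_{|J|\le1}E[|(J\cdot M)_T|\wedge1]$, where $J$ is predictable; see [11, Section 7.3]. We often use the Ansel–Stricker theorem [1]: an integral with respect to a $\sigma$-martingale that is bounded below by a martingale is a local martingale and a supermartingale.

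Let $\Theta$ be a non-empty set and $d,m\ge0$. The riskless asset has price $1$. Model $\theta\in\Theta$ consists of an $\mathbb R^d$-valued semimartingale $X^\theta$, traded without costs, and $\mathbb R^m$-valued adapted càdlàg bid and ask prices $\underline S^\theta\le\overline S^\theta$.

### Trading strategies

Let $\mathbf V$ be the set of predictable triples $H=(\psi,H^\uparrow,H^\downarrow)$, where $\psi$ is $\mathbb R^d$-valued and $H^\uparrow,H^\downarrow$ are $\mathbb R^m$-valued, nondecreasing and null at $0$. No one-sided continuity is imposed. The positions in the two groups of assets are $\psi$ and $\phi=H^\uparrow-H^\downarrow$. We write $H^n\to H$ if, almost surely, $H^n_t\to H_t$ for all $t$. A subset of $\mathbf V$ is *closed* if it contains the limits of its convergent sequences.

For càdlàg $f$, and $h$ of finite variation with continuous part $h^c$, set
$$\int_0^t f\,dh=\int_0^t f\,dh^c+\sum_{0<s\le t}f_{s-}(h_s-h_{s-})+\sum_{0\le s<t}f_s(h_{s+}-h_s).$$
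If nondecreasing functions $h^n$ converge pointwise to $h$, then $\int_0^tf\,dh^n\to\int_0^tf\,dh$. Indeed, for $f=1_{[r,T]}$ the integral is $h_t-h_{r\wedge t}$, and such functions span a uniformly dense subspace of the càdlàg functions. If $M$ is a semimartingale and $\phi$ is predictable, of finite variation and null at $0$, then [10, Section 7]
$$\phi_tM_t=(\phi\cdot M)_t+\int_0^tM\,d\phi.\tag{1}$$

When $\psi\in L(X^\theta)$, the liquidation value is
$$W^x_t(\theta,H)=x+(\psi\cdot X^\theta)_t-\int_0^t\overline S^\theta dH^\uparrow+\int_0^t\underline S^\theta dH^\downarrow+\phi_t^+\underline S^\theta_t-\phi_t^-\overline S^\theta_t .$$
It is concave and positively homogeneous in $(x,H)$. A trade at the current quotes cannot increase it, so $W^x_t\ge W^x_{t+}$ for $t<T$.

### Consistent price systems

**Definition 2.1.** A *consistent price system* (CPS) for $\theta$ up to a stopping time $\tau$ is a pair $(Q,\tilde S)$ such that $Q\sim P$, the stopped process $Y=(X^\theta,\tilde S)^\tau$ is a $Q$-$\sigma$-martingale, and $\underline S^\theta\le\tilde S\le\overline S^\theta$ on $[0,\tau]$. If $\tau$ is not mentioned, then $\tau=T$.

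Let $\delta$ be the infimum of $1$ and of all components of $\overline S^\theta-\tilde S$ and $\tilde S-\underline S^\theta$ over $[0,\tau]$. The CPS is *strict* if $\delta>0$ a.s. A model has (strict) CPSs *locally* if it has one up to each term of some localizing sequence.

For $m=0$ every CPS is strict, and CPSs exist locally under the condition of no unbounded profit with bounded risk [21].

Given a CPS up to $\tau$, put $G(H)=(\psi,\phi)\cdot Y$. By (1),
$$W^x_t(\theta,H)=x+G_t(H)-C_t(H),\qquad t\le\tau,\tag{2}$$
where
$$C_t(H)=\int_0^t(\overline S^\theta-\tilde S)\,dH^\uparrow+\int_0^t(\tilde S-\underline S^\theta)\,dH^\downarrow+\phi^+_t(\tilde S_t-\underline S^\theta_t)+\phi_t^-(\overline S^\theta_t-\tilde S_t).$$
Note that $C_t(H)\ge\delta\,|H^\uparrow_t+H^\downarrow_t|_1$, and that $H^n\to H$ implies $C_t(H^n)\to C_t(H)$.

### A countability condition

**Assumption 2.2.** There is a countable set $\Theta_0\subset\Theta$ with the following property. If $\psi$ is bounded and predictable and $\psi\cdot X^\theta=0$ for all $\theta\in\Theta_0$, then $\psi\cdot X^\theta=0$ for all $\theta\in\Theta$.

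This is trivial if $\Theta$ is countable. If $d=0$ we take $\Theta_0=\emptyset$.

Call two strategies *equivalent* if they have the same $H^\uparrow,H^\downarrow$ and, for every $\theta$, we have $\psi-\psi'\in L(X^\theta)$ and $(\psi-\psi')\cdot X^\theta=0$. Under Assumption 2.2, truncation shows that it suffices to check this on $\Theta_0$.

**Proposition 2.3.** *Suppose that every model has CPSs locally. Then Assumption 2.2 holds in each of the following cases.*

*(a) There is a finite measure $\mu$ on the predictable $\sigma$-field such that $\mu(D)=0$ implies $1_D\cdot X^\theta=0$ for all $\theta$. This includes all families of Itô semimartingales.*

*(b) $L^2(P)$ is separable.*

*Proof.* (a) The matrix-valued measure
$$D\mapsto E\Big[(1+\operatorname{tr}[X^\theta]_T)^{-1}\int_0^T1_D\,d[X^\theta]\Big]$$
has a positive semidefinite $\mu$-density $c^\theta$. For bounded $\psi$, we have $c^\theta\psi=0$ $\mu$-a.e. if and only if $[\psi\cdot X^\theta]=0$. This is equivalent to $\psi\cdot X^\theta=0$, because a $\sigma$-martingale with zero quadratic variation is constant.

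The infimum of $\int\dim\bigcap_{\theta\in\Gamma}\ker c^\theta\,d\mu$ over countable $\Gamma$ is attained at some $\Theta_0$, namely the union of a minimizing sequence. By minimality, $\bigcap_{\theta'\in\Theta_0}\ker c^{\theta'}\subset\ker c^\theta$ $\mu$-a.e., for every $\theta$.

(b) Take martingales $N^j$ whose terminal values are dense in the unit ball of $L^2(P)$, and put $\mu(D)=\sum_j2^{-j}E\int_0^T1_D\,d[N^j]$. Suppose $\mu(D)=0$. Then $1_D\cdot N=0$ for all square-integrable martingales $N$. By density in $\mathcal H^1$ and localization, the same holds for all local martingales.

Let $Q\sim P$ have density process $Z$, and let $M$ be a $Q$-martingale. Itô's formula for $M=(ZM)/Z$ gives $1_D\cdot[M]=0$, so $1_D\cdot M=0$. Locally, $X^\theta-X_0^\theta$ is an integral with respect to such an $M$. Hence (a) applies. ∎

## 3 Compactness results

By *convex combinations* of a sequence we mean a sequence whose $n$th term is a finite convex combination of terms of index at least $n$.

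We use Komlós's lemma in the following form; see [11, Lemma 9.8.1]. On a finite measure space, consider a sequence that is bounded in $L^1$, or is nonnegative with convex hull bounded in measure. Then it has convex combinations converging a.e. to a finite limit. By diagonalization, countably many sequences can be treated with the same weights.

Let $Y$ be a $Q$-$\sigma$-martingale. Call a sequence $K^n\in L(Y)$ *tame* if the $G^n=K^n\cdot Y$ are $Q$-supermartingales and the $(G^n_T)^-$ are $Q$-uniformly integrable. Then $(G^n_t)_n$ is bounded in $L^1(Q)$, and convex combinations of $K^n$ are again tame.

The following *reduction* will be used twice. After passing to convex combinations, $(G^n_T)^-$ converges a.s. and hence in $L^1(Q)$. Along a subsequence it is dominated by some $\eta\in L^1(Q)$. Then $G^n\ge-N$, where $N_t=E_Q[\eta|\mathcal F_t]$. Appending the coordinate $N$ to $Y$ and the coordinate $1$ to $K^n$, we obtain
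$$G^n\ge-a\quad\text{for all }n,\text{ with a constant }a.\tag{3}$$

**Lemma 3.1.** *Let $(K^n)$ be tame and converge pointwise to $K$. Then $K\in L(Y)$ and $G=K\cdot Y$ is a $Q$-supermartingale. If $G^n_t\to\xi$ a.s. for some $t$, then $\xi\le G_t$.*

*Proof.* We work under $Q$ and assume (3). A $\sigma$-martingale is, up to its initial value, the integral of a strictly positive scalar predictable process with respect to an $\mathcal H^1$-martingale [11, Chapter 14]. Absorbing this process into $K^n$ and $K$, we may assume $Y\in\mathcal H^1$.

*Step 1: $K\in L(Y)$.* Burkholder's inequality for nonnegative supermartingales [17] gives a universal constant $\kappa$ such that
$$Q(|(J\cdot G^n)_T|>r)\le\kappa a/r\quad\text{for all predictable }|J|\le1.$$
Let $D_k=\{\sup_n|K^n|\le k\}$, and suppose that $JK$ is bounded. Apply the inequality to $J1_{D_k}$, and let first $n$ and then $k$ tend to infinity. Dominated convergence for stochastic integrals gives
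$$Q(|((JK)\cdot Y)_T|>r)\le\kappa a/r.\tag{4}$$

We conclude by a classical randomization. If $K\notin L(Y)$, there are disjoint bounded intervals $I_i$ and predictable $|J_i|\le1$ such that $\eta_i=((J_i1_{\{|K|\in I_i\}}K)\cdot Y)_T$ does not tend to $0$ in probability. Every finite sum $\sum\pm\eta_i$ satisfies (4). For independent random signs, the Paley–Zygmund inequality gives $(\sum\pm\eta_i)^2\ge\frac12\sum\eta_i^2$ with conditional probability at least $1/12$. Thus $Q(\sum_i\eta_i^2>2r^2)\le12\kappa a/r$. It follows that $\eta_i\to0$ a.s., a contradiction.

*Step 2: $G$ is a local martingale.* We have $\Delta G=\lim_n\Delta G^n\le\liminf_n(a+G^n)$. By Fatou's lemma, $E(\Delta G_\sigma)^+\le a$ for every stopping time $\sigma$. Hence $G$, stopped on first exceeding a given level, is bounded above by an integrable random variable. Apply the Ansel–Stricker theorem to its negative.

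*Step 3: $\xi\le G_t$.* Choose $\sigma$ from a localizing sequence such that $G^\sigma\in\mathcal H^1$. After passing to convex combinations, $G^n_{\sigma\wedge t}$ converges a.s., and the limit equals $\xi$ on $\{\sigma=T\}$. Replace $Y$ by $Y^{\sigma\wedge t}$ and $K^n$ by $K^n-K$. It then suffices to prove the following: if $(K^n)$ is tame, $K^n\to0$ pointwise and $G^n_T\to\xi$ a.s., then $\xi\le0$. Note that $\xi$ is integrable.

Put $B_n=\{|K^n|>1\}$ and $R^n=1_{B_n}\cdot G^n$. By dominated convergence, $G^n-R^n\to0$ in $\mathcal H^1$. So $R^n$ is a supermartingale and a local martingale, $R^n_T\to\xi$ in probability, and the $(R^n_T)^-$ are uniformly integrable.

Let $L_s=Q(\xi>0|\mathcal F_s)$ and $L^n=1_{B_n}\cdot L$. Since $1_{B_n}\to0$ pointwise, $L^n\to0$ in $\mathcal H^2$. For $\varepsilon>0$ set
$$\sigma_n=\inf\{s:|L^n_s|>\varepsilon\}\wedge T,\qquad Z^n=\varepsilon+(L-L^n)^{\sigma_n}.$$
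The processes $L^n$ and $L-L^n$ have no common jumps. Therefore $0\le Z^n\le1+2\varepsilon$, also at time $\sigma_n$. Moreover, $Z^n_T\to\varepsilon+1_{\{\xi>0\}}$ in probability.

Since $[Z^n,R^n]=0$, the product $Z^nR^n$ is a local martingale. It is bounded below by the martingale $-(1+2\varepsilon)E[(R^n_T)^-|\mathcal F_s]$, so $E[Z^n_TR^n_T]\le0$. Fatou's lemma gives $E[(\varepsilon+1_{\{\xi>0\}})\xi]\le0$. Letting $\varepsilon\to0$ yields $\xi\le0$.

Finally, return to the sequence satisfying (3). For each $t$, apply Step 3 to convex combinations along which $G^n_t$ converges. This gives $G\ge-a$, so $G$ is a supermartingale. ∎

**Definition 3.2.** A set $\mathcal K\subset\mathbf V$ is *controlled* by a CPS $(Q,\tilde S)$ for $\theta$ up to $\tau$ if

* $\psi\in L(X^\theta)$ and $G(H)$ is a $Q$-supermartingale for each $H\in\mathcal K$;
* the family $\{W^0_\tau(\theta,H)^-:H\in\mathcal K\}$ is $Q$-uniformly integrable.

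It is *(strictly) controlled in model $\theta$* if it is controlled by a (strict) CPS for $\theta$ up to each term of some localizing sequence.

By (2), every sequence in a controlled set gives a tame sequence $(\psi^n,\phi^n)$, and
$$\sup_{H\in\mathcal K}E_Q\big[\delta\,|H^\uparrow_\tau+H^\downarrow_\tau|_1\big]<\infty.\tag{5}$$

**Corollary 3.3.** *Let $H^n\to H$. Suppose that $\{H^n\}$ is controlled in model $\theta$, or that $d=0$. Then $\psi\in L(X^\theta)$. For each $t$, some convex combinations of the variables $W^x_t(\theta,H^n)$ converge a.s. to a limit that is at most $W^x_t(\theta,H)$.*

*Proof.* For $d=0$ the liquidation values converge pathwise. Otherwise, choose convex weights along which $G_t(H^n)$ converges for each of the countably many controlling CPSs. Apply Lemma 3.1 to each of them, and use (2) and the convergence of $C_t$ on $\{\tau_k=T\}$. ∎

**Lemma 3.4.** *Let Assumption 2.2 hold, and let $H^n\in\mathbf V$. Suppose that for each $\theta\in\Theta_0$ some tail of the sequence is controlled in model $\theta$, and that some tail is strictly controlled in some model. Then there are convex combinations of $(H^n)$ that are equivalent, term by term, to a convergent sequence.*

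*Proof.* *Step 1: the assets with costs.* This step is the argument of [5]. By (5), the convex hull of a tail of $|H^{n,\uparrow}_T+H^{n,\downarrow}_T|_1$ is bounded in probability. Pass to convex combinations such that $H^{n,\uparrow},H^{n,\downarrow}$ converge at all rational times and at $T$. By monotonicity, they converge wherever the right-continuous regularization of the limit does not jump. Its jumps are covered by countably many stopping times. Another application of Komlós's lemma at these times gives convergence for all $t$, almost surely. The limits are predictable and nondecreasing.

*Step 2: a Cauchy property.* Consider one of the countably many controlling CPSs for the models in $\Theta_0$. Apply the reduction (3), so that $K^n=(\psi^n,\phi^n,1)$. Let $Y^c$ be the continuous $Q$-martingale part of $Y$, and define
$$A=\operatorname{tr}\langle Y^c\rangle,\qquad c=\frac{d\langle Y^c\rangle}{dA},\qquad\nu(D)=E_Q\Big[(1+A_T)^{-1}\int_0^T1_D\,dA\Big].$$
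Let stopping times $\sigma_i$ cover the jumps of $Y$.

Every convex combination $G$ of the $G^n$ satisfies $Q(\sup_t(a+G_t)>r)\le a/r$. By Komlós's lemma we may therefore assume that $G^n_-$ converges $\nu$-a.e., and that $G^n_{\sigma_i}$ and $G^n_{\sigma_i-}$ converge a.s., all to finite limits. These properties, and (3), survive further convex combinations. Diagonalizing, we arrange them for all the CPSs at once, with (3) holding for large $n$.

Fix a CPS again, and put $M=G^n-G^l$ for large $n,l$. This is a local martingale with $E_Q|M_\sigma|\le2a$ for all stopping times $\sigma$. For $\eta>0$, the convex function $f(z)=\sqrt{\eta^2+z^2}$ satisfies $f(z)-f(0)\le|z|$, and $f''\ge1/(3\eta)$ on $[-\eta,\eta]$. The jump terms in Itô's formula for $f(M)$ are nonnegative. Localizing and taking expectations, we get
$$E_Q\int_0^T1_{\{|M_-|\le\eta\}}\,|c^{1/2}(K^n-K^l)|^2\,dA\le12a\eta .$$
Consequently,
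$$\nu\big(|c^{1/2}(K^n-K^l)|>\varepsilon\big)\le\nu\big(|G^n_--G^l_-|>\eta\big)+12a\eta/\varepsilon^2 .$$
Let $n,l\to\infty$ and then $\eta\to0$. Since also $K^n_{\sigma_i}\Delta Y_{\sigma_i}=\Delta G^n_{\sigma_i}$ converges, $(K^n)$ is Cauchy for the subadditive functional
$$\rho(K)=\int|c^{1/2}K|\wedge1\,d\nu+\sum_i2^{-i}E_Q\big[|K_{\sigma_i}\Delta Y_{\sigma_i}|\wedge1\big].$$
By Step 1, $(0,\phi^n,1)$ is $\rho$-Cauchy. Hence so is $(\psi^n,0,0)$.

*Step 3: removing redundant positions.* Pass to a subsequence such that $e_n=\psi^{n+1}-\psi^n$ satisfies $\rho(e_n,0,0)\le8^{-n}$ for large $n$, for each of the countably many $\rho$. At each $(\omega,t)$ define the subspace
$$\mathcal E=\Big\{z\in\mathbb R^d:\sum_n4^n(e_nz)^2<\infty\Big\},$$
and let $\Pi$ be the orthogonal projection onto it. For $z\in\mathcal E$ we have $\sum_n|e_nz|<\infty$. Thus $\Pi\psi^n$ converges everywhere.

We check that $\Pi$ is predictable. Put $\Lambda_l=I+\sum_{n\le l}4^ne_ne_n^\top$. The matrices $\Lambda_l^{-1}$ decrease to a predictable symmetric matrix $B$. For $j\ge l$, the vector $z_j=\Lambda_j^{-1}w$ satisfies $z_j^\top\Lambda_lz_j\le|w|^2$, so $Bw\in\mathcal E$. Conversely, if $z\in\mathcal E$ and $Bw=0$, then
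$$(zw)^2\le(z^\top\Lambda_lz)(w^\top\Lambda_l^{-1}w)\to0.$$
Hence $\mathcal E$ is the range of $B$, and $\Pi=\lim_jB(B+I/j)^{-1}$ is predictable.

Consider one of our CPSs, for $\theta$ up to $\tau$. Let $c_0$ be the upper left $d\times d$ block of $c$. By the choice of the subsequence, $\sum_n4^ne_n^\top c_0e_n<\infty$ $\nu$-a.e., so the range of $c_0$ lies in $\mathcal E$ $\nu$-a.e. In the same way, almost surely every jump of $(X^\theta)^\tau$ lies in $\mathcal E$.

The $\sigma$-martingale $(I-\Pi)\cdot(X^\theta)^\tau$ therefore has zero quadratic variation, and so it vanishes. Thus $(I-\Pi)\cdot X^\theta=0$ for all $\theta\in\Theta_0$. By Assumption 2.2, replacing $\psi^n$ by $\Pi\psi^n$ gives an equivalent strategy. ∎

The next result is a convex compactness property in the sense of Žitković [22]. For one continuous asset with costs, such a property is proved in [7].

**Proposition 3.5.** *Let Assumption 2.2 hold. Let $\mathcal K_i$, $i\in I$, be convex closed subsets of $\mathbf V$ that are invariant under equivalence. Suppose that for each $\theta\in\Theta_0$ one of them is controlled in model $\theta$, and that one of them is strictly controlled in some model. If all finite intersections are non-empty, then $\bigcap_{i\in I}\mathcal K_i\ne\emptyset$.*

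*Proof.* Let $I_0$ be a countable set containing the indices of the controlled sets in the hypothesis. Below, $\Gamma$ is a countable set with $I_0\subset\Gamma\subset I$, and $\mathcal K_\Gamma=\bigcap_{i\in\Gamma}\mathcal K_i$. Enumerate $\Gamma$ and choose $H^n$ in the intersection of the first $n$ sets. Lemma 3.4 then shows that $\mathcal K_\Gamma\neq\emptyset$.

List the following pairs $(\ell_j,Q_j)$, where $t$ is rational or equal to $T$:

* the components of $H^\uparrow_t$ and $H^\downarrow_t$, with the measure $P$;
* the variables $G_t(H)$ for the CPSs controlling $\mathcal K_{I_0}$ in the models of $\Theta_0$, with the corresponding measures $Q$.

The function $f(z)=z-\sqrt{1+z^2}$ is increasing and strictly concave, and $-1-2z^-\le f(z)\le0$. So each functional $E_{Q_j}f(\ell_j(H))$ is bounded, concave and invariant under equivalence on $\mathcal K_{I_0}$. It is sequentially upper semicontinuous by Komlós's lemma, Lemma 3.1 and Fatou's lemma. A uniformly convergent sum $\Phi$ of these functionals, with positive weights, has the same properties.

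By Lemma 3.4, $\Phi$ attains its maximum on each $\mathcal K_\Gamma$. The set $\mathcal K'_\Gamma$ of maximizers is convex, closed and invariant. The maximum decreases as $\Gamma$ grows, and its infimum is attained at some countable $\Gamma_1$. For $\Gamma\supset\Gamma_1$, the sets $\mathcal K'_\Gamma$ therefore decrease as $\Gamma$ grows.

By strict concavity, every $\ell_j$ is constant on $\mathcal K'_{\Gamma_1}$. The processes $(H^\uparrow,H^\downarrow)$ of its members thus have a common right-continuous regularization. They can differ only at countably many stopping times $\sigma_i$ covering its jumps.

Repeat the maximization on the sets $\mathcal K'_\Gamma$, now using the components of $H^\uparrow_{\sigma_i}$ and $H^\downarrow_{\sigma_i}$. We obtain a countable $\Gamma_2\supset\Gamma_1$ and non-empty sets of maximizers $\mathcal K''_\Gamma\subset\mathcal K''_{\Gamma_2}$ for $\Gamma\supset\Gamma_2$. All members of $\mathcal K''_{\Gamma_2}$ have the same $H^\uparrow,H^\downarrow$ and the same processes $G(H)$. Hence they have the same $\psi\cdot X^\theta$ for $\theta\in\Theta_0$, and they are equivalent.

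Fix one such member. For each $i\in I$, it is equivalent to a member of $\mathcal K''_{\Gamma_2\cup\{i\}}\subset\mathcal K_i$, so it belongs to $\mathcal K_i$. ∎

## 4 Utility functions on $\mathbb R_+$

Let $U:(0,\infty)\to\mathbb R$ be nondecreasing and concave, and set $U(0)=U(0+)$. An expectation is taken to be $-\infty$ when the negative part is not integrable.

**Definition 4.1.** For $x>0$, let $\mathcal A^\theta(x)$ be the set of $H\in\mathbf V$ with $\psi\in L(X^\theta)$ and $W^x_t(\theta,H)\ge0$ a.s. for every $t$.

Since $W^x_t\ge W^x_{t+}$, the null set can be chosen independently of $t$. For non-empty $F\subset\Theta$ put
$$\mathcal A_F(x)=\bigcap_{\theta\in F}\mathcal A^\theta(x),\qquad u_F(x)=\sup_{H\in\mathcal A_F(x)}\inf_{\theta\in F}EU(W^x_T(\theta,H)).\tag{6}$$
We write $\mathcal A=\mathcal A_\Theta$, $u=u_\Theta$ and $u^\theta=u_{\{\theta\}}$.

**Theorem 4.2.** *Let Assumption 2.2 hold, and suppose that*

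1. *some model has strict CPSs locally;*
2. *if $d\ge1$, every model has CPSs locally;*
3. *$\limsup_{x\to\infty}u^\theta(x)/x\le0$ for every $\theta$.*

*Then for every $x>0$ there is $H^*\in\mathcal A(x)$ such that*
$$\inf_{\theta\in\Theta}EU(W^x_T(\theta,H^*))=u(x)=\inf_{F\text{ finite}}u_F(x)<\infty.\tag{7}$$

*Proof.* Normalize $U(1)=0$. Fix $\theta$ and write $W(H)=W_T^x(\theta,H)$. By condition 3, the nondecreasing function $u^\theta$ is finite.

We first show, following [16] and [8], that $\{U^+(W(H)):H\in\mathcal A^\theta(x)\}$ is uniformly integrable. It is bounded in $L^1$ by $u^\theta(x+1)$. If it were not uniformly integrable, there would be $\alpha>0$, strategies $H^i\in\mathcal A^\theta(x)$ and disjoint events $A_i$ with $E[U^+(W(H^i))1_{A_i}]\ge\alpha$. With capital $nx+1$, the strategy $H^1+\dots+H^n$ is admissible and yields at least $1+\sum_{i\le n}W(H^i)$. Then $u^\theta(nx+1)\ge n\alpha$, contradicting condition 3.

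For $b\in\mathbb R$ define
$$\mathcal K^\theta(b)=\{H\in\mathcal A^\theta(x):EU(W(H))\ge b\}.\tag{8}$$
This set is convex and invariant under equivalence. By (2) and the Ansel–Stricker theorem, it is controlled by every CPS for $\theta$, up to any stopping time.

The set is also closed. Let $H^n\in\mathcal K^\theta(b)$ and $H^n\to H$. Corollary 3.3 gives $H\in\mathcal A^\theta(x)$. It also gives convex combinations $\xi^n$ of the $W(H^n)$ with $\xi^n\to\xi\le W(H)$. By concavity, $EU(\xi^n)\ge b$. Each $\xi^n$ is dominated by the terminal wealth of a member of $\mathcal K^\theta(b)$, so the $U^+(\xi^n)$ are uniformly integrable. Fatou's lemma yields $EU(W(H))\ge b$.

Let $b_*=\inf_{F\text{ finite}}u_F(x)$, so that $U(x)\le u(x)\le b_*<\infty$. The sets $\mathcal K^\theta(b)$ with $\theta\in\Theta$ and $b<b_*$ have non-empty finite intersections. By Proposition 3.5 they have a common element $H^*$, and it satisfies (7). ∎

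**Remark 4.3.** Take $d=0$, $m=1$, $\overline S^\theta=S^\theta$ and $\underline S^\theta=(1-\lambda)S^\theta$. A CPS for a smaller cost becomes strict when $\tilde S$ is multiplied by a constant slightly below $1$. Condition 3 holds if $U$ is bounded above. It also follows from finiteness of the dual value functions [8, (8)], and from the assumptions of [9] (see Remark 3.4 there).

For continuous prices, passing to right- or left-continuous versions of a strategy preserves solvency and does not lower terminal wealth. So the right-continuous strategies of [8] lead to the same problem. Theorem 4.2 therefore contains [8, Theorem 3.6] and, for trivial $\mathcal F_0$, [9, Theorem 3.5].

**Remark 4.4.** In a frictionless market ($m=0$) on a separable probability space, the robust problem has a solution as soon as each model separately satisfies condition 3 and admits no unbounded profit with bounded risk. Nothing is assumed about $\Theta$.

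## 5 Utility functions on $\mathbb R$

Let $U:\mathbb R\to\mathbb R$ be nondecreasing and concave, with $U(0)=0$. Set $V(y)=\sup_{z\in\mathbb R}(U(z)-zy)\ge0$. Let $\mathcal M^\theta_V$ be the set of CPSs $(Q,\tilde S)$ for $\theta$ such that
$$EV(y\,dQ/dP)<\infty\quad\text{for all }y>0.$$

**Assumption 5.1.** The set $\mathcal M^\theta_V$ is non-empty for every $\theta$, and it contains a strict CPS for at least one $\theta$.

**Definition 5.2.** For $x\in\mathbb R$, let $\mathcal A^\theta(x)$ be the set of $H\in\mathbf V$ with $\psi\in L(X^\theta)$ such that, for every $(Q,\tilde S)\in\mathcal M^\theta_V$, the process $G(H)$ is a $Q$-supermartingale and $W^x_T(\theta,H)\in L^1(Q)$.

In this section, (6) and (8) refer to this class of strategies.

**Theorem 5.3.** *Under Assumptions 2.2 and 5.1, for every $x\in\mathbb R$ there is $H^*\in\mathcal A(x)$ satisfying (7).*

*Proof.* Fix $\theta$, $b\in\mathbb R$ and $(Q,\tilde S)\in\mathcal M^\theta_V$. Put $Z=dQ/dP$ and $k(y)=EV(yZ)$. For $H\in\mathcal A^\theta(x)$, the terminal wealth $W$ satisfies $E_QW\le x$. Moreover,
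$$U(W^+)\le V(yZ)+yZW^+,\qquad U(-W^-)\le V(yZ)-yZW^-.\tag{9}$$
Similarly $U(W)\le V(Z)+ZW$, so $u^\theta(x)\le k(1)+x<\infty$.

Let $H\in\mathcal K^\theta(b)$. Use the first inequality in (9) with $y=1$ and the second with $y=2$. This gives
$$b\le k(1)+k(2)+x-E_QW^-.$$
Thus $E_QW^-$ is bounded on $\mathcal K^\theta(b)$. So, in turn, are $E_QW^+$, $EU(W^+)$ and $-EU(-W^-)$. Let $L$ be a common bound. For every event $A$ and every $y>0$, (9) gives
$$E[U(W^+)1_A]\le E[V(yZ)1_A]+yL,\qquad E_Q[W^-1_A]\le\frac{E[V(yZ)1_A]+L}{y}.$$
Taking $y$ small in the first estimate shows that the $U^+(W)$ are uniformly integrable. Taking $y$ large in the second shows that the $W^-$ are $Q$-uniformly integrable. Hence $\mathcal K^\theta(b)$ is controlled by every member of $\mathcal M^\theta_V$.

This set is convex and invariant under equivalence. To see that it is closed, let $H^n\in\mathcal K^\theta(b)$ and $H^n\to H$. For every member of $\mathcal M^\theta_V$, Lemma 3.1 shows that $G(H)$ is a supermartingale. Corollary 3.3 gives convex combinations $\xi^n$ of the terminal wealths such that
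$$\xi^n\to\xi\le W^x_T(\theta,H)\le x+G_T(H).$$
Since $\xi^-\in L^1(Q)$ by Fatou's lemma, we have $H\in\mathcal A^\theta(x)$. As in Theorem 4.2, uniform integrability of the $U^+(\xi^n)$ gives $H\in\mathcal K^\theta(b)$. The last paragraph of that proof now applies unchanged. ∎

**Remark 5.4.** Theorem 5.3 contains [8, Theorem 4.7]. There $U$ is bounded above and $V$ is finite and of class $\Delta_2$, so $V(yz)\le c_y(1+V(z))$ for constants $c_y$. The two definitions of $\mathcal M_V^\theta$ therefore agree.

Admissibility in [8] means that the portfolio valued at $\tilde S$ is a $Q$-supermartingale. Then $G(H)$ is bounded below by a martingale, and Definition 5.2 holds. Conversely, under Definition 5.2 this value dominates $E_Q[W^x_T|\mathcal F_t]$. The bound passes to the right-continuous version of the strategy, and the Ansel–Stricker theorem gives admissibility in the sense of [8].

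## 6 Duality

We return to the setting of Section 4 and put $V(y)=\sup_{z>0}(U(z)-zy)$.

**Assumption 6.1.**

1. $U$ is strictly increasing, strictly concave and continuously differentiable, with $U'(0+)=\infty$ and $U'(\infty)=0$.
2. Every model has locally bounded prices and admits a CPS.
3. If $x,x'>0$, $H\in\mathcal A^\theta(x')$ and $W^x_T(\theta,H)\ge0$, then $H\in\mathcal A^\theta(x)$.

For $m=0$, item 3 follows from item 2 by the supermartingale property. In the market of [8, Theorem 3.6], which has CPSs for arbitrarily small costs, it holds by [20, Theorem 1.7].

The dual variables below are adapted from those introduced for superhedging in [7].

**Definition 6.2.** For finite non-empty $F\subset\Theta$, let $\mathcal Z_F$ be the set of families $(Z^\theta)_{\theta\in F}$ of strictly positive $P$-martingales such that

* $\sum_\theta Z^\theta_0=1$, and $\sum_\theta Z^\theta X^\theta$ is a local martingale;
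* for some localizing sequence $(\tau_k)$ there are martingales $M^k$ with $\sum_\theta Z^\theta\underline S^\theta\le M^k\le\sum_\theta Z^\theta\overline S^\theta$ on $[0,\tau_k]$.

Define
$$v(y)=\inf\sum_{\theta\in F}\pi_\theta\,EV\big(yZ^\theta_T/\pi_\theta\big),$$
where the infimum runs over finite $F$, strictly positive probability vectors $\pi$ on $F$, and $Z\in\mathcal Z_F$.

**Theorem 6.3.** *Under the hypotheses of Theorem 4.2 and Assumption 6.1,*
$$u(x)=\inf_{y>0}\big(v(y)+xy\big),\qquad x>0.$$

We use two known results.

**(A)** [14, Lemma 6.3]. Let $L,L'$ be bounded adapted càdlàg processes. Suppose that $E[L_\tau|\mathcal F_\sigma]\le L'_\sigma$ and $E[L'_\tau|\mathcal F_\sigma]\ge L_\sigma$ for all stopping times $\sigma\le\tau$. Then some martingale lies between $L$ and $L'$.

**(B)** [15, Theorem 3.1] and [16, Proposition 1]. Let $U$ be as in Assumption 6.1. Let $\mathcal C\subset L^0_+$ be convex, solid, closed and bounded in probability, with $1\in\mathcal C$, and let $\mathcal D$ be its polar in $L^0_+$. Suppose that $w(x)=\sup_{g\in\mathcal C}EU(xg)$ is finite and that $w(x)/x\to0$ as $x\to\infty$. Let $\tilde{\mathcal D}\subset\mathcal D$ be closed under countable convex combinations, with $\sup_{h\in\tilde{\mathcal D}}E[gh]=\sup_{h\in\mathcal D}E[gh]$ for all $g\in\mathcal C$. Then
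$$w(x)=\inf_{y>0,\;h\in\tilde{\mathcal D}}\big(EV(yh)+xy\big).$$

*Proof of Theorem 6.3.* Steps 1 and 2 follow the pattern of [7], with Section 3 supplying the closedness.

*Step 1: weak duality.* Let $Z\in\mathcal Z_F$ and $H\in\mathcal A_F(x)$. Put
$$B^\theta=\int\underline S^\theta dH^\downarrow-\int\overline S^\theta dH^\uparrow,\qquad N=\sum_\theta\big(Z^\theta X^\theta-X^\theta_-\cdot Z^\theta\big).$$
Then $B^\theta$ is predictable and $N$ is a local martingale. Apply (1) to $B^\theta Z^\theta$ and to $\phi M^k$, and ordinary integration by parts to $Z^\theta(\psi\cdot X^\theta)$. On $[0,\tau_k]$ we obtain
$$0\le\sum_\theta Z^\theta W^x(\theta,H)\le x+\sum_\theta\big(x+B^\theta+(\psi\cdot X^\theta)_-\big)\cdot Z^\theta+\phi\cdot M^k+\psi\cdot N .$$
The right side, stopped at $\tau_k$, is a nonnegative $\sigma$-martingale and hence a supermartingale. Letting $k\to\infty$ gives
$$\sum_\theta E\big[Z^\theta_TW^x_T(\theta,H)\big]\le x.\tag{10}$$
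Fenchel's inequality now yields $u(x)\le v(y)+xy$.

*Step 2: finitely many models.* Fix a finite $F$ containing a model that has strict CPSs locally, and fix a strictly positive $\pi$. On $(F\times\Omega,\pi\otimes P)$ define
$$\mathcal C=\{g\ge0:\ g^\theta\le W^1_T(\theta,H)\text{ for all }\theta\in F,\text{ for some }H\in\mathcal A_F(1)\}.$$
This set is convex and solid. It is closed in probability by Lemma 3.4 and Corollary 3.3, applied with $F$ in place of $\Theta$.

Let $\mathcal G$ be the cone of bounded $g$ such that $g^\theta\le W^0_T(\theta,H)$ for all $\theta\in F$, for some $H\in\bigcup_{x'>0}\mathcal A_F(x')$. By item 3 of Assumption 6.1, $\mathcal G$ coincides with $r\mathcal C-r$ on the ball $\{\|g\|_\infty\le r\}$. By the Krein–Šmulian theorem, $\mathcal G$ is weak\* closed.

Let $\tilde{\mathcal D}$ be the set of strictly positive probability densities $h$ with $E_{\pi\otimes P}[gh]\le0$ for all $g\in\mathcal G$. It is closed under countable convex combinations. It is non-empty, since we may take each $h^\theta$ to be the density of a CPS for $\theta$. By mixing with this element, $\tilde{\mathcal D}$ generates a dense subcone of the polar of $\mathcal G$ in $L^1$.

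We claim that
$$\tilde{\mathcal D}=\{(Z^\theta_T/\pi_\theta)_{\theta\in F}:Z\in\mathcal Z_F\}.\tag{11}$$
The inclusion $\supset$ follows from (10). Conversely, let $h\in\tilde{\mathcal D}$ and $Z^\theta_t=\pi_\theta E[h^\theta|\mathcal F_t]$. Choose a localizing sequence such that the prices in $F$ are bounded on $[0,\tau_k]$. Test $h$ against the strategies holding $\pm1$ unit of one asset on $A\times(\sigma,\tau]$, where $\sigma\le\tau\le\tau_k$ and $A\in\mathcal F_\sigma$.

For the frictionless assets, this shows that $(\sum_\theta Z^\theta X^\theta)^{\tau_k}$ is a martingale. For the others, put $\bar Z=\sum_\theta Z^\theta$. The test gives the hypotheses of (A), componentwise and under the measure $\bar Z_T\,dP$, for the processes $\sum_\theta Z^\theta\underline S^\theta/\bar Z$ and $\sum_\theta Z^\theta\overline S^\theta/\bar Z$ stopped at $\tau_k$. Multiplying the resulting martingale by $\bar Z$ gives $M^k$. This proves (11).

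By (10) and (11), $\tilde{\mathcal D}\subset\mathcal D$, and $\mathcal C$ is bounded in probability. Let $g\in\mathcal C$ and $r>\sup_{\tilde{\mathcal D}}E_{\pi\otimes P}[gh]$. The bipolar theorem gives $g\wedge n-r\in\mathcal G$. Hence $g\wedge n\in r\mathcal C$ for all $n$, and so $\sup_{\mathcal D}E_{\pi\otimes P}[gh]\le r$.

Finally, $U\le w\le\sum_\theta\pi_\theta u^\theta$. Thus (B) applies, and it gives
$$\sup_{H\in\mathcal A_F(x)}\sum_\theta\pi_\theta EU(W^x_T(\theta,H))\ge\inf_{y>0}\big(v(y)+xy\big).\tag{12}$$

*Step 3: conclusion.* Consider the set of $z\in\mathbb R^F$ such that $z_\theta\le EU(W^x_T(\theta,H))$ for all $\theta\in F$, for some $H\in\mathcal A_F(x)$. It is convex and does not meet $(u_F(x),\infty)^F$. Separation gives a probability vector $\pi$ with $\pi z\le u_F(x)$ on this set. Each coordinate is bounded above there, so we can make $\pi$ strictly positive at an arbitrarily small cost.

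By (12), $u_F(x)\ge\inf_y(v(y)+xy)$. Since $u_F$ decreases as $F$ grows, this holds for every finite $F$. Now apply (7). ∎

## 7 An example

**Proposition 7.1.** *There is a frictionless market with one risky asset in which every model has an equivalent martingale measure, but the robust problem with $U(z)=\min(z,2)$ on $\mathbb R_+$ and $x=1$ has no solution. In particular, Assumption 2.2 cannot be omitted from Theorem 4.2.*

*Proof.* Let $T=3$. Identify $\{-1,1\}^{\mathbb N}$ with a Cantor set $\mathfrak C\subset(1,2)$, and write $t_n$ for the coordinates of $t\in\mathfrak C$. Call $(\mu,s)$ *convergent* if $\mu$ is a Borel probability on $\mathfrak C$, $s\in\{-1,1\}$ and $p_n:=\mu(t_n\ne s)\to0$. Blackwell [3] proved that no Borel function $f$ on $\mathfrak C$ satisfies $f=s$ $\mu$-a.e. for all convergent pairs.

Let $\Theta$ consist of a point $0$ and of all triples $(\mu,s,r)$ with $(\mu,s)$ convergent and $r\in[0,1]$. On a product space, give each model its own variables $\beta,\zeta,\tau,\epsilon$, all independent, with the following laws.

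* $\beta$ is uniform on $\{0,1\}$, and $\epsilon\in\{-1,1\}$ has mean $1/4$.
* In model $(\mu,s,r)$, $\tau$ has law $\mu$. The variable $\zeta$ takes values in $\{-1,1,2,\dots\}$, with $P(\zeta\ge n)=\frac12\max(1/n,\sup_{k\ge n}p_k)$ for $n\ge1$.
* In model $0$, $\tau=2$, $s=1$, and $\zeta\in\{-1,1\}$ has mean $-1/4$.

The filtration reveals all the $\beta,\zeta,\tau$ at time $1$ and each $\epsilon$ at its own time $\tau$. It is then augmented. Set
$$X^\theta_t=2+\beta\zeta1_{\{t\ge1\}}+(1-\beta)s\epsilon1_{\{t\ge\tau\}}.$$
Replacing the laws of this model's $\zeta$ and $\epsilon$ by equivalent centred laws gives an equivalent martingale measure.

A predictable $\psi$ is indistinguishable from a process that is predictable for the unaugmented filtration. By a monotone class argument, $a=\psi_1$ is then deterministic, and in each model $(\beta,\psi_\tau)$ is independent of $\epsilon$. Also, $\psi$ is a jointly measurable function of time and of the variables of countably many models.

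Admissibility means that $0\le a\le1$ and that, in each model, $|\psi_\tau|\le1$ on $\{\beta=0\}$. The expected utility in model $\theta$ is then
$$1+\tfrac12E\min(a\zeta,1)+\tfrac14E[(1-\beta)s\psi_\tau].\tag{13}$$
In model $0$ this is at most $9/8-a/8$.

Define $\psi^n_1=1/n$, $\psi^n_2=1$, $\psi^n_t=t_n$ on $\mathfrak C$, and $\psi^n=0$ elsewhere. In model $0$, (13) equals $9/8-1/(8n)$. In every other model it is at least
$$1+\frac12\Big(\frac{p_n}2-\frac1{2n}\Big)+\frac{1-2p_n}8=\frac98-\frac1{4n}.$$
Hence $u(1)=9/8$.

Suppose that $\psi$ is optimal. Model $0$ forces $a=0$. Then (13) forces $\psi_\tau=s$ a.s. on $\{\beta=0\}$, in every model. Given a convergent pair $(\mu,s)$, choose $r$ such that $\psi$ does not depend on the variables of model $(\mu,s,r)$. By independence, $P(\psi_t=s)=1$ for $\mu$-a.e. $t$.

Put $f(t)=1$ if $P(\psi_t=1)=1$, and $f(t)=-1$ otherwise. This function is Borel, and $f=s$ $\mu$-a.e. for every convergent pair. This contradicts Blackwell's theorem. ∎

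## 8 Conclusion

Under Assumption 2.2 and conditions on the individual models, robust optimizers exist without transaction costs. We have not treated spreads that vanish only part of the time, when this leaves no model with a strict price system. Duality for utilities on $\mathbb R$ and attainment of the dual infimum are not addressed either.
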